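\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[comma]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A.}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\Jhat}{\hat{\mathcal{J}}^{(1)}}

\begin{document}
\title{A short proof for the likelihood ratio scan of multiple change-points
in generalized integer-valued autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~The likelihood ratio scan method (LRSM) looks for change-points
among the local maximizers of a moving-window statistic. For piecewise
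stationary count autoregressions, its basic guarantee is the theorem of Sheng
and Wang that every change-point lies within one window radius $h$ of such a
maximizer. The known argument needs large deviation bounds, an exponential
moment and $h\geq d(\log n)^3$. This paper proves the theorem from the ergodic
theorem and one elementary inequality for the noiseless scan. The same proof
gives more: a finite variance suffices, $h$ may diverge arbitrarily slowly, and
the distance to the nearest maximizer is $o_p(h)$.

\medskip
{\bf Keywords:} Piecewise stationary GCINAR process $\cdot$ Multiple
change-points $\cdot$ Likelihood ratio scan $\cdot$ Ergodic theorem $\cdot$
Count time series
\end{minipage}
\end{center}

\section{Introduction}
A non-stationary series of counts can often be described by a few stationary
pieces, and the statistical problem is then to find where they meet. For the
pieces one commonly takes integer-valued autoregressions, such as those of
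\cite{AlOsh1987} and \cite{Latour1998}. These have a linear conditional mean,
which is the defining property of the generalized conditional integer-valued
autoregressive (GCINAR) class used by \cite{ShengWang2024}.

\begin{definition}\label{def1}
Fix an integer $p\geq1$ and $\delta\in(0,1)$, and let $\bTh$ be the compact
convex set of all $\bth=(\beta_0,\ldots,\beta_p)^{\top}$ with
$\delta\leq\beta_0\leq1/\delta$, $\beta_1,\ldots,\beta_p\geq0$ and
$\sum_{i=1}^p\beta_i\leq1-\delta$. A strictly stationary, integrable,
$\mathbb{N}_0$-valued process $\{X_t\}_{t\in\mathbb{Z}}$ is GCINAR($p$) with
parameter $\bth\in\bTh$ if
\begin{align*}
\E(X_t\,|\,\mathcal{F}_{t-1})=\bm{X}_{t-1}^{\top}\bth,\qquad
\bm{X}_{t-1}=(1,X_{t-1},\ldots,X_{t-p})^{\top},\quad
\mathcal{F}_t=\sigma(X_s,\,s\leq t).
\end{align*}
\end{definition}

\begin{definition}\label{def2}
For $j=1,\ldots,m_0+1$, let $\{X_{t,j}\}$ be an ergodic, non-constant
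GCINAR($p$) process with parameter $\bth_j$. Given integers
$0=\tau_0<\tau_1<\cdots<\tau_{m_0+1}=n$, the multiple change-points GCINAR
(MCP-GCINAR) process is
\begin{align*}
X_t=X_{t-\tau_{j-1},j},\qquad \tau_{j-1}<t\leq\tau_j .
\end{align*}
The locations $\tau_j$ depend on $n$, while $m_0$ and the laws of the segments
do not.
\end{definition}

\begin{remark}
This is the setting in which \cite{ShengWang2024} analyse the scan. They too
pad the parameters with zeros up to a common order $p=p_{\max}$, and they record
ergodicity of the segments as a property of the model just after their
assumptions. Their Lemma~1 uses that each segment identifies its parameter. For
this it is necessary to exclude constant segments, which satisfy
Definition~\ref{def1} for many $\bth$, and Lemma~\ref{lem2} below shows that it
is sufficient.
\end{remark}

Optimizing a criterion over all segmentations, as in \cite{Davis2006}, is
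expensive. A cheaper route is to begin with a short list of candidates.
\cite{NiuZhang2012} used the local maximizers of a moving-window statistic for
this purpose, and \cite{YauZhao2016} built the LRSM for autoregressions on the
same idea. It was carried over to general time series by \cite{Ng2017} and to
the MCP-GCINAR model by \cite{ShengWang2024}. The main theorem of the last
paper, its Theorem~1, says that the list misses no change-point. Lemmas~1--4 of
that paper prepare its proof, and all the later theorems there are stated under
its hypotheses.

The proofs in \cite{Ng2017} and \cite{ShengWang2024} follow one plan, which
goes back to \cite{YauZhao2016} and is also used for locally stationary series
by \cite{Ng2026}. The scan at each change-point is shown to exceed the scan at
\emph{every} time far from the change-points. This calls for a union bound over
about $n$ windows, and so for exponential tail bounds on maximized likelihoods.
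In \cite{ShengWang2024} these are drawn from the martingale inequality of
\cite{Lesigne2001}, together with the consistency of the parameter estimates in
pure and in mixed windows.

However, whether a point is a local maximizer is decided in a neighbourhood of
that point, and the theorem allows spurious candidates elsewhere. So only
$O(h)$ observations around each of the $m_0$ change-points matter, and a law of
large numbers is enough. The contributions of this paper are the following.
\begin{itemize}
\item We give a short and complete proof of Theorem~1 of \cite{ShengWang2024}.
Its only external input is the ergodic theorem. It uses no tail bound, no
mixing condition and no property of the parameter estimates.
\item At no extra cost, the exponential moment is replaced by a finite
variance, the condition $h\geq d(\log n)^3$ by $h\to\infty$, and the error $h$
by $o_p(h)$.
\end{itemize}
Viewing a moving-window statistic as noise plus a deterministic signal that
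peaks at the change is a familiar idea for moving sums; see
\cite{Messer2014}, \cite{Eichinger2018} and \cite{Kirch2022}. Closest in spirit
is \cite{Levajkovic2021}, where a strong law is combined with the explicit
shape of the signal of a moving two-sample $t$-statistic. The net argument in
Lemma~\ref{lem1} is the standard one for uniform laws of large numbers
\citep[cf.][]{Jennrich1969}, and passing from a well-separated peak to its
empirical maximizer goes back to \cite{Wald1949}. What we add is
inequality~(\ref{peak}), which locates the peak of the likelihood ratio signal
although that signal has no closed form, and the observation that it makes the
large deviation theory unnecessary.

Section~2 describes the scan and states the results, and Section~3 concludes.
The proofs are in the Appendix.

\section{Screening for change-points in the MCP-GCINAR model based on the LRSM}
The scan is built from the Poisson quasi-log-likelihood. Its terms, and its
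maximum over a block $(a,b]$, are
\begin{align*}
\ell_s(\bth)=X_s\log\xi_s(\bth)-\xi_s(\bth),\quad
\xi_s(\bth)=\bm{X}_{s-1}^{\top}\bth\geq\delta,\qquad
L(a,b)=\max_{\bth\in\bTh}\sum_{s=a+1}^{b}\ell_s(\bth).
\end{align*}
The starting values $X_0,\ldots,X_{1-p}$ may be any non-negative $O_p(1)$
variables, for example zeros.

\medskip\noindent\textbf{\emph{Notations:}}
\begin{itemize}
\item $\mathcal{J}_0=\{\tau_1,\ldots,\tau_{m_0}\}$ is the set of true
change-points, and $j(s)$ is the index of the segment containing time $s$.
Times are always integers, and $h=h(n)$ is the window radius.
\item $\bm{X}_{s-1,j}$, $\xi_{s,j}$ and $\ell_{s,j}$ are $\bm{X}_{s-1}$,
$\xi_s$ and $\ell_s$ computed from the stationary process $\{X_{t,j}\}$.
\item $K_j(\bth)=\E\ell_{0,j}(\bth_j)-\E\ell_{0,j}(\bth)$ is the expected loss
from fitting $\bth$ to segment $j$.
\end{itemize}
\textbf{\emph{Assumptions:}}
\begin{assumption}\label{A1}
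$\E X_{0,j}^2<\infty$ for $j=1,\ldots,m_0+1$.
\end{assumption}
\begin{assumption}\label{A2}
$\bth_j\neq\bth_{j+1}$ for $j=1,\ldots,m_0$.
\end{assumption}
\begin{assumption}\label{A3}
$h\to\infty$, and $\tau_j-\tau_{j-1}\geq2h$ for $j=1,\ldots,m_0+1$.
\end{assumption}
The parameters may lie on the boundary of $\bTh$, and different segments may
depend on each other in any way.

\subsection{Potential change-points from the LR scan statistic}
The scan statistic measures the gain from splitting the window $(t-h,t+h]$ at
its centre:
\begin{align*}
S_h(t)=\frac1h\big\{L(t-h,t)+L(t,t+h)-L(t-h,t+h)\big\},\qquad h\leq t\leq n-h,
\end{align*}
and $S_h(t)=0$ for all other $t$. The candidates are its local maximizers,
\begin{align*}
\Jhat=\Big\{t\in\{h,\ldots,n-h\}:\ S_h(t)=\max_{s\in(t-h,\,t+h]}S_h(s)\Big\}.
\end{align*}

\begin{theorem}\label{thm1}
Under A.\ref{A1}--A.\ref{A3}, for every $\eta>0$,
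\begin{align*}
\Pp\Big(\max_{\tau\in\mathcal{J}_0}\ \min_{t\in\Jhat}|t-\tau|<\eta h\Big)
\rightarrow1 .
\end{align*}
\end{theorem}

The hypotheses of \cite{ShengWang2024} are: (H.1) each $\bth_j$ is interior to
the parameter space of its own order; (H.2)
$\|\bth_{j+1}-\bth_j\|>\epsilon_\theta>0$; (H.3)
$\tau_j-\tau_{j-1}>n\epsilon_\tau$; and (H.4) for each segment,
$\E\exp|\ell_{0,j}(\bth)-\E\ell_{0,j}(\bth)|$ is bounded as $\bth$ ranges over
that parameter space. Their theorem asserts the following for some $d>0$.

\begin{corollary}\label{cor1}
Suppose that H.1--H.4 hold, $\epsilon_\tau>c>0$ and $2h<n\epsilon_\tau$. If
$h\geq d(\log n)^3$, where $d>0$ is arbitrary, then
\begin{align*}
\Pp\Big(\max_{\tau\in\mathcal{J}_0}\ \min_{t\in\Jhat}|t-\tau|<h\Big)
\rightarrow1 .
\end{align*}
\end{corollary}

\begin{remark}
~
\begin{itemize}
\item Removing H.4 matters in applications. Let $X_t$ be a sum of thinned past
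values and an innovation $Z_t$ that is independent of the past, with
$\Pp(Z_t=k)=(1-q)q^k$, as in Model~(C) of \cite{ShengWang2024}. On the event
$\xi_t(\bth)\geq1/q$, which has positive probability when $\beta_1>0$,
\begin{align*}
\E\big(e^{\ell_t(\bth)}\,\big|\,\mathcal{F}_{t-1}\big)
\geq e^{-\xi_t(\bth)}(1-q)\sum_{k\geq0}\{q\,\xi_t(\bth)\}^k=\infty .
\end{align*}
Thus H.4 fails for that model, although it has finite variance
\citep{Latour1998}.
\item The hypotheses allow two change-points to be less than $3h$ apart. It is
then not enough to know that $S_h$ is larger at the change-points than far from
them. If the highest point of one hump of $S_h$ were off-centre, a taller
neighbouring hump could enter its comparison window. Inequality~(\ref{peak})
rules this out, so the whole range $2h<n\epsilon_\tau$ is covered.
\end{itemize}
\end{remark}

\subsection{The noiseless scan}
The proof compares $S_h$ with the function obtained on replacing each $\ell_s$
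by $\E\ell_{0,j(s)}=\E\ell_{0,j(s)}(\bth_{j(s)})-K_{j(s)}$. Terms free of
$\bth$ cancel in the scan, so this function is
\begin{align}\label{Sbar}
\bar S_h(t)=\frac1h\big\{C(t-h,t+h)-C(t-h,t)-C(t,t+h)\big\},\qquad
C(a,b)=\min_{\bth\in\bTh}\sum_{s=a+1}^{b}K_{j(s)}(\bth),
\end{align}
for $h\leq t\leq n-h$, and $\bar S_h(t)=0$ otherwise. Near a change-point
$\tau$, the ergodic theorem makes $S_h-\bar S_h$ uniformly small, while
$\bar S_h$ falls off at least linearly on both sides of $\tau$. Hence the
largest value of $S_h$ over an interval of radius slightly more than $h$ around
$\tau$ is attained close to $\tau$, and the point attaining it is a candidate.

\section{Conclusion and discussion}
The first step of the LRSM retains every change-point for a purely local
reason. In particular, the unknown constant $d$ and the factor $(\log n)^3$
place no restriction on the window as far as this property is concerned.

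Like the theorem it reproves, Theorem~\ref{thm1} concerns the full set $\Jhat$
and says nothing about candidates far from the change-points. We make no claim
about the optional truncation of $\Jhat$ to its highest scores, or about the
later steps of model selection, refinement and bootstrap, for which a larger
window or more moments may still be needed.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
We use the ergodic theorem of \cite{Birkhoff1931}: if $\{Y_s\}$ is strictly
stationary and ergodic with $\E|Y_0|<\infty$, then
$k^{-1}\sum_{s=1}^kY_s\to\E Y_0$ almost surely. Assumptions
A.\ref{A1}--A.\ref{A3} are in force in the two lemmas.

\begin{lemma}\label{lem1}
Each $K_j$ is finite and continuous on $\bTh$, and for each
$\tau\in\mathcal{J}_0$,
\begin{align*}
\max_{|t-\tau|\leq2h}\big|S_h(t)-\bar S_h(t)\big|\xrightarrow{p}0 .
\end{align*}
\end{lemma}
\textbf{Proof of Lemma~\ref{lem1}.}
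Fix $j$. The gradient of $\ell_{s,j}$ is
$\{X_{s,j}/\xi_{s,j}(\bth)-1\}\bm{X}_{s-1,j}$, so $\ell_{s,j}$ is Lipschitz on
$\bTh$ with the integrable constant
$\Lambda_s=(1+X_{s,j}/\delta)\|\bm{X}_{s-1,j}\|$. It is also integrable at
$\bth=(\delta,0,\ldots,0)^{\top}$. This proves the first claim. Put
\begin{align*}
R_k=\sup_{\bth\in\bTh}\Big|\sum_{s=1}^k
\big\{\ell_{s,j}(\bth)-\E\ell_{0,j}(\bth)\big\}\Big| .
\end{align*}
The ergodic theorem, applied to $\Lambda_s$ and to $\ell_{s,j}(\bth)$ for
$\bth$ in a finite $\varepsilon$-net of $\bTh$, gives
$\limsup_kR_k/k\leq2\varepsilon\E\Lambda_0$ almost surely. Thus $R_k/k\to0$,
and hence $\max_{k\leq6h}R_k/h\to0$, almost surely.

Cut $(\tau-3h,\tau+3h]\cap[1,n]$ at the change-points into at most $m_0+1$
pieces. By stationarity, the partial sums that start at the left end of a piece
obey the last bound in probability, and a sum over any block inside the piece
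is a difference of two of them. The observed term $\ell_s$ equals
$\ell_{s-\tau_{j(s)-1},\,j(s)}$ except at the first $p$ times of each segment,
where both are $O_p(1)$ uniformly in $\bth$. Therefore
\begin{align*}
\sup_{\bth\in\bTh}\Big|\sum_{s=a+1}^{b}
\big\{\ell_s(\bth)-\E\ell_{0,j(s)}(\bth)\big\}\Big|=o_p(h)
\end{align*}
uniformly over all blocks $(a,b]\subset(\tau-3h,\tau+3h]\cap[1,n]$. Now apply
$|\max f-\max g|\leq\sup|f-g|$ to the three maxima in $S_h(t)$.
\hfill$\square$

\begin{lemma}\label{lem2}
Each $K_j$ is non-negative and vanishes only at $\bth_j$. If $\bth^*$ minimizes
$K_j+K_{j+1}$ over $\bTh$, then $K_j(\bth^*)>0$ and $K_{j+1}(\bth^*)>0$.
\end{lemma}
\textbf{Proof of Lemma~\ref{lem2}.}
Write $\lambda=\xi_{0,j}(\bth_j)$ and $\xi=\xi_{0,j}(\bth)$. Conditioning on
the past gives $K_j(\bth)=\E\{\lambda\log(\lambda/\xi)-\lambda+\xi\}$, which is
convex in $\bth$. Since $1-1/x\leq\log x\leq x-1$, strictly for $x\neq1$, the
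integrand is positive unless $\xi=\lambda$, and it is at most
$(\xi-\lambda)^2/\delta$. Hence
$0\leq K_j(\bth)\leq c_j\|\bth-\bth_j\|^2$ for a constant $c_j$.

Suppose $K_j(\bth)=0$ with $\bth\neq\bth_j$. Then
$\bm{X}_{-1,j}^{\top}(\bth-\bth_j)=0$ almost surely. Solving this relation for
the most recent lag in it and shifting time shows that $X_{t,j}$ is a function
of its past, so that $X_{t,j}=\bm{X}_{t-1,j}^{\top}\bth_j$. Subtracting the
mean $\mu$ yields $\E|X_{0,j}-\mu|\leq(1-\delta)\E|X_{0,j}-\mu|$. The segment
is then constant, contrary to Definition~\ref{def2}.

Finally, at the point $(1-r)\bth_j+r\bth_{j+1}$, the function $K_j+K_{j+1}$ is
at most $O(r^2)+(1-r)K_{j+1}(\bth_j)$, by the quadratic bound for $K_j$ and the
convexity of $K_{j+1}$. For small $r>0$ this is less than its value
$K_{j+1}(\bth_j)>0$ at $\bth_j$. So $\bth^*\neq\bth_j$, and by symmetry
$\bth^*\neq\bth_{j+1}$.
\hfill$\square$

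\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm1}.}
As $m_0$ is fixed, it suffices to treat one change-point $\tau=\tau_j$ and all
small $\eta$. Write $A=K_j$ and $B=K_{j+1}$, let $\bth^*$ minimize $A+B$, and
put
\begin{align*}
g=A(\bth^*)+B(\bth^*),\qquad \kappa=\min\{A(\bth^*),B(\bth^*)\},\qquad
M=\max_i\max_{\bth\in\bTh}K_i(\bth).
\end{align*}
By Lemma~\ref{lem2}, $\kappa>0$. Take $\eta\in(0,1)$ with
$M\eta\leq g-\kappa\eta$.

Let $t=\tau+uh$ with $0\leq u\leq1$. By A.\ref{A3}, the right half of the
window lies in segment $j+1$, so $C(t,t+h)=0$. The left half has $(1-u)h$
points in segment $j$ and $uh$ points in segment $j+1$. Thus (\ref{Sbar}) reads
\begin{align*}
\bar S_h(t)=\min F-\min G,\qquad F=(1-u)A+(1+u)B,\quad G=(1-u)A+uB .
\end{align*}
In particular $\bar S_h(\tau)=g$. Since $A\geq0$, we have
$G\geq\frac{u}{1+u}F$, and therefore
\begin{align}\label{peak}
\bar S_h(t)\leq\frac{\min F}{1+u}\leq\frac{F(\bth^*)}{1+u}
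=g-\frac{2u}{1+u}A(\bth^*)\leq g-\kappa u .
\end{align}
The bound $g-\kappa u$ holds also for $t=\tau-uh$, with the roles of $A$ and
$B$ exchanged.

Next let $h<|t-\tau|\leq(1+\eta)h$. Either $t\notin[h,n-h]$ and
$\bar S_h(t)=0$, or by A.\ref{A3} all but at most $\eta h$ points of the window
lie in a single segment. Evaluating at the parameter of that segment gives
$\bar S_h(t)\leq C(t-h,t+h)/h\leq M\eta\leq g-\kappa\eta$. Together with
(\ref{peak}), this shows that
\begin{align*}
\bar S_h(t)\leq\bar S_h(\tau)-\kappa\eta\qquad\text{whenever}\quad
\eta h\leq|t-\tau|\leq(1+\eta)h .
\end{align*}

By Lemma~\ref{lem1}, with probability tending to one, $S_h(t)<S_h(\tau)$ for
all these $t$. On that event, any maximizer $\hat t$ of $S_h$ over
$I=\{t:|t-\tau|\leq(1+\eta)h\}$ satisfies $|\hat t-\tau|<\eta h$. Then
$h\leq\hat t\leq n-h$ and $(\hat t-h,\hat t+h]\subset I$, so $\hat t\in\Jhat$.
\hfill$\square$

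\bigskip\noindent
\textbf{Proof of Corollary~\ref{cor1}.}
At $\bth=(\delta,0,\ldots,0)^{\top}$ we have
$\ell_{0,j}(\bth)=X_{0,j}\log\delta-\delta$ with $\log\delta\neq0$, so H.4
implies A.\ref{A1}. Also H.2 implies A.\ref{A2}, and H.3 with
$d(\log n)^3\leq h<n\epsilon_\tau/2$ implies A.\ref{A3}. Apply
Theorem~\ref{thm1} with $\eta=1$.
\hfill$\square$

\end{document}
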